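# On the Real-RAM Complexity of 1-Center in $\ell_p$-Metrics with Non-integer $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete 1-center of $n$ points in $\ell_p^d$ is an input point whose largest distance to the others is as small as possible. Brute force finds one in time $O(n^2d)$. For integer $p$ and $d=n$, fast matrix multiplication does polynomially better.

We study the exact problem for every fixed non-integer $p>1$, with inputs of unbounded precision. Our model is a unit-cost real RAM with floor, integer shifts and roots of bounded degree. When $p$ is irrational, the machine also has $\exp$, $\log$, $\sin$ and $\arctan$. All results are unconditional.

- **Deterministic algorithms** need time $\Omega(nd\min\{n,d\})$. Brute force is therefore optimal when $d=\Omega(n)$.
- **Las Vegas algorithms** on the same machine find a center in expected time $O(nd\log n)$.
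- **Listing all centers** takes time $\Omega(nd\min\{n,d\})$ even for Las Vegas algorithms, when $p$ is irrational.

## 1 Introduction

Choosing one member of a data set to stand for the rest is a basic task in geometry and data analysis. In the *discrete 1-center* problem, the chosen point must minimize its maximum distance to the other points. The obvious algorithm evaluates every distance.

Abboud, Bateni, Cohen-Addad, Karthik and Seddighin [ABC+23] investigated when this algorithm can be beaten. Under the Hitting Set Conjecture, they proved a near-quadratic lower bound in dimension $\omega(\log n)$ for every real $p\ge1$. Under Quantified SETH, they showed that brute force is essentially optimal for $n$ strings of length $n$ in the edit metric.

They also identified two limits to their results. First, they did not expect brute force to be optimal in $\ell_p$-metrics of dimension $n$, because of fast matrix multiplication. Second, some of their bounds apply only to algorithms that list all solutions.

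The matrix multiplication argument expands $|x-y|^p$ by the binomial theorem, so for exact computation it needs an integer $p$. This leaves the following question.

> *When $p$ is not an integer, is brute force optimal for exact 1-center in high dimension, and is listing all centers harder than finding one?*

### 1.1 Our Results

We work on two versions of the unit-cost real RAM. The *algebraic RAM* has arithmetic, comparisons, floor, integer shifts and roots of bounded degree. The *elementary RAM* also has the *transcendental operations* $\exp$, $\log$, $\sin$ and $\arctan$. We call the first machine the *$p$-RAM* when $p$ is rational, and the second when $p$ is irrational. In either case $x^p$ costs $O(1)$ steps.

**Theorem 1.1** (see Theorems 3.2 and 3.4). *Fix a non-integer $p>1$. Every deterministic $p$-RAM algorithm for discrete 1-center in $\ell_p^d$ takes time $\Omega(nd\min\{n,d\})$, for all sufficiently large $n$ and $d$. For irrational $p$, this holds even if only transcendental operations are charged.*

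For $d=n$ the deterministic complexity is thus $\Theta(n^3)$ for every non-integer $p>1$, whereas it is $O(n^{2.91})$ for every integer $p$ (Remark 3.5). The restriction to deterministic algorithms is necessary.

**Theorem 1.2** (see Theorem 4.1). *For every fixed $p\ge1$, a Las Vegas $p$-RAM algorithm finds a discrete 1-center in expected time $O(nd\log n)$.*

On inputs of $N=n^2$ numbers, randomness provably reduces the time from $\Theta(N^{3/2})$ to $O(N\log N)$. The speedup comes from the $\exists\forall$ structure of the problem: one far point suffices to reject a candidate. A listing algorithm may instead have to confirm many candidates.

**Theorem 1.3** (see Theorem 5.1). *For irrational $p>1$ and sufficiently large $n$ and $d$, every Las Vegas algorithm on the elementary RAM that lists all optimal centers makes $\Omega(nd\min\{n,d\})$ transcendental operations on some real input.*

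These are statements about exact real computation. The hard inputs have no bound on their precision, so we obtain no lower bound for the word RAM or for approximation. The algorithm handles very long integers at unit cost, so it does not contradict the Hitting Set Conjecture. For rational $p$, our lower bound does not cover transcendental operations.

### 1.2 Related Work

**Fine-grained bounds.** Fischer, Goldenberg, Habib and Karthik [FGHK25] showed that brute force is essentially optimal for 1-center in the Ulam metric, under Quantified SETH. Bhattacharya et al. [BDG+25] reduced the string length in the quadratic edit-metric bound of [ABC+23] to $O(\log n)$. Refutations of the Exponential Time Hypothesis were announced in 2026 (see the account in [Fis26]), which is a further reason to seek unconditional bounds. We know of no published cubic lower bound for 1-center in an $\ell_p$-metric.

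**Computation trees.** Our proof for rational $p$ builds on the degree method of Strassen [Str73] and Ben-Or [Ben83] and on the derivative technique of Baur and Strassen [BS83]. Differentiating a product of tests at an infinitesimally perturbed point is an idea of Grigoriev [Gri98]. Ben-Amram and Galil [BG01] extended topological lower bounds to RAMs with real inputs and rounding.

For trees with transcendental gates, Grigoriev and Vorobjov [GV96] proved a bound of $\Omega(\sqrt{\log M})$ for membership in a polyhedron with $M$ faces. Grigoriev, Singer and Yao [GSY95] counted the roots and exponentials needed to evaluate algebraic functions. For irrational $p$ we use the differential forms from Ax's proof of the Schanuel conjecture for functions [Ax71], inside an adversary argument for a decision problem.

**Randomization.** Choosing a rounding scale from a random sample goes back to Rabin's closest pair algorithm [Rab76]. Polynomial gaps between deterministic and zero-error complexity are classical below linear time [Sni85]. In our separation, even the faster algorithm reads the whole input.

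### 1.3 Organization of the Paper

Section 2 defines the model and collects three known tools. Section 3 proves the deterministic lower bounds. Section 4 gives the randomized algorithm, and Section 5 treats listing.

## 2 Preliminaries

For a finite $P\subset\mathbb R^d$, write $D(x,x')=\|x-x'\|_p^p$ and $\mathrm{ecc}(x)=\max_{x'\in P}D(x,x')$.

**Definition 2.1** (Discrete 1-center). A *center* of $P$ is a point of $P$ that minimizes $\mathrm{ecc}$. The task is to output the index of a center.

**Definition 2.2** (Machines). The *algebraic RAM* has real registers, real constants and indirect addressing. It performs the following at unit cost:

- the operations $+,-,\times,\div$, comparisons and floor;
- the shift $k\mapsto2^k$ on nonnegative integers;
- taking a specified real root of a polynomial of degree at most $\Delta$.

Here $\Delta\ge2$ is any fixed constant, at least the denominator of $p$ if $p$ is rational. The *elementary RAM* also has $\exp,\log,\sin,\arctan$.

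Algorithms never execute an undefined operation. A deterministic algorithm halts with a correct answer on every real input. A *Las Vegas* algorithm may draw uniform elements of $[k]$ for $k\le n$, and it never gives a wrong answer. Implied constants may depend on $p$ and $\Delta$.

For fixed $n$ and $d$, we unroll an algorithm into a countable tree whose leaves carry the outputs. A *computation node* applies an arithmetic, root or transcendental operation to inputs, constants and earlier values. A *branch node* inspects a value $w$. For each integer $c$, it has one child for $w=c$ and one for $c<w<c+1$. Random draws become nodes with finitely many children.

Branch nodes simulate comparisons and floor. Once the tree has branched on an integer, every function of that integer is a constant. This covers shifts, addressing, and any other integer instruction one might add.

Running Euclid's algorithm first, we may assume that every polynomial at a root node is monic and squarefree. Each computation node then applies an analytic function with an open domain. These changes cost a constant factor in time and add no transcendental operations.

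**Differential forms.** A *box* is a product of bounded open intervals. Consider the complex-valued real-analytic functions on a box $V$. Let $\mathcal M$ be their fraction field, and let $\mathcal A(V)$ be the $\mathbb Q$-vector space of these functions modulo constants.

Let $\delta:\mathcal M\to\Omega$ be the universal derivation over $\mathbb C$, so that $\Omega$ is the $\mathcal M$-vector space of Kähler differentials. Elements of $\mathcal M$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent. For analytic $\lambda$, put
$$\omega(\lambda)=\frac{\delta e^\lambda}{e^\lambda}-\delta\lambda .$$
This is a $\mathbb Q$-linear map on $\mathcal A(V)$. Each coordinate derivative $\partial$ induces a linear functional $\delta b\mapsto\partial b$ on $\Omega$, and this functional kills every $\omega(\lambda)$.

**Lemma 2.3** (Ax [Ax71]). *The induced map $\mathcal M\otimes_{\mathbb Q}\mathcal A(V)\to\Omega$ is injective.*

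*Proof.* We recall Ax's argument. It uses the following fact [Ros76, Proposition 4]: if $\gamma_j\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_j\gamma_j\,\delta z_j/z_j=\delta z$, with $z\in\mathcal M$ and $z_j\in\mathcal M^\times$, then every $z_j$ is constant.

Let $\lambda_i$ be independent in $\mathcal A(V)$. Suppose that $\sum_i c_i\omega(\lambda_i)=0$ is a nontrivial relation with as few terms as possible, scaled so that one coefficient is $1$. The Lie derivative $a\,\delta b\mapsto\partial a\,\delta b+a\,\delta\partial b$ kills each $\omega(\lambda_i)$. Hence $\sum_i(\partial c_i)\omega(\lambda_i)=0$, and by minimality all $c_i$ are constants.

Write $c_i=\sum_jn_{ij}\gamma_j$ with integers $n_{ij}$ and $\mathbb Q$-independent $\gamma_j$. Apply the fact to $z_j=\exp(\sum_in_{ij}\lambda_i)$ and $z=\sum_ic_i\lambda_i$. Each $\sum_in_{ij}\lambda_i$ is then constant, so all $n_{ij}$ vanish, a contradiction. ∎

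The second tool is a form of the degree bound.

**Lemma 2.4.** *Let $K$ be a field of characteristic zero, and let $\zeta=(\zeta_1,\dots,\zeta_k)$ lie in an extension of $K$. Suppose that $\zeta_1,\dots,\zeta_m$ are algebraically independent over $K$. Suppose also that $\zeta$ satisfies $k-m$ polynomial equations over $K$ of degree at most $b$, whose Jacobian at $\zeta$ has rank $k-m$. Then*
$$[K(\zeta):K(\zeta_1,\dots,\zeta_m)]\le b^{k-m}.$$

*Proof.* Extend the derivations $\partial/\partial\zeta_i$, for $i\le m$, to $K(\zeta)$. Applied to $\zeta$, they give $m$ vectors in the kernel of the Jacobian whose first $m$ coordinates form an identity matrix. These vectors span the kernel, so the Jacobian in the last $k-m$ variables is invertible.

Thus $(\zeta_{m+1},\dots,\zeta_k)$ is a nonsingular solution of a square system over $K(\zeta_1,\dots,\zeta_m)$. It is therefore algebraic over that field, and its conjugates are also nonsingular solutions. Bézout's inequality bounds their number by $b^{k-m}$. ∎

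The third tool is used only in the algorithm.

**Theorem 2.5** (Mazzanti [Maz02]; see also [Mar07]). *Every Kalmár elementary function $\mathbb N^k\to\mathbb N$ is given by a fixed finite expression in its arguments, constants, and the operations $x+y$, $\max\{x-y,0\}$, $\lfloor x/y\rfloor$ and $2^x$.*

This class contains all functions that a Turing machine computes in exponential time. Each such function therefore costs $O(1)$ steps on our machines.

## 3 Exact Lower Bounds for Deterministic Algorithms

We construct inputs on which many distances equal the optimal radius and can be perturbed independently. An adversary keeps these distances tied for as long as it can. A correct algorithm must force it to break every tie, and we show that this costs $\Omega(d)$ operations per tie in total.

### 3.1 The Instances and the Adversary

Let $p>1$ and $n,d\ge4$. Set
$$g=\lfloor\min\{n,d\}/2\rfloor,\qquad f=n-g-1,\qquad d'=d-g,\qquad m=fg.$$
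Fix a rational $\eta>0$ with $g\eta^p<1$ and $r:=(1+\eta)^p<2$. Let $e_1,\dots,e_g$ be the standard basis of $\mathbb R^g$. The input consists of the following points of $\mathbb R^g\times\mathbb R^{d'}$:
$$a_i=(u_i,\alpha_i)\quad(i\in[f]),\qquad b_j=(-e_j,-\beta_j)\quad(j\in[g]),\qquad a_0=(\eta e_1,-\beta_1).$$
The input variables are $u$ and $y=(\alpha,\beta)$, and all their entries are positive.

For a pair $s=(i,j)\in[f]\times[g]$ and $k\in[d']$, define
$$\ell_{sk}=\alpha_{ik}+\beta_{jk},\qquad \theta_s=\sum_{k=1}^{d'}\ell_{sk}^p,\qquad h_s=(1+u_{ij})^p-u_{ij}^p+\sum_{j'=1}^gu_{ij'}^p.$$
Then
$$t_s:=D(a_i,b_j)-r=h_s+\theta_s-r.$$

Let $\tau\in(0,\eta)$ solve $(1+\tau)^p+(g-1)\tau^p=r$. At $u_i=\tau\mathbf 1$ we have $h_{ij}=r$ for every $j$. The Jacobian of $u_i\mapsto(h_{ij})_j$ there is the positive definite matrix
$$p\big((1+\tau)^{p-1}-\tau^{p-1}\big)I+p\tau^{p-1}\mathbf 1\mathbf 1^\top .$$
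By the inverse function theorem, $(y,t)$ are analytic coordinates on an open set of inputs. They range over a box $U_0=Y\times(-\varepsilon,\varepsilon)^m$, where $\varepsilon$ is small and all entries of $y\in Y$ lie in $(0,\varepsilon)$. We choose $Y$ so that the $\alpha_i$ are always distinct.

For small enough $\varepsilon$, the following hold throughout $U_0$:

- $D(b_j,b_{j'})\ge2>r$ for $j\ne j'$;
- $D(a_i,a_{i'})<1$ for $0\le i,i'\le f$, since $g\eta^p<1$;
- $D(a_0,b_1)=r$, and $D(a_0,b_j)<r$ for $j\ne1$, since $1+\eta^p<r$.

In particular $\mathrm{ecc}(a_0)=r$. Viewing $t$ as an $f\times g$ matrix, we obtain:

> $(\ast)$ If every row of $t$ has a positive entry, then $a_0$ is the only center. If some row is entirely negative, then $a_0$ is not a center.

We prepend to the algorithm a computation of all the $h_s$. This takes $O(m)$ nodes, including $2m$ evaluations of a $p$-th power. For irrational $p$, it adds $4m$ transcendental nodes.

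**The adversary.** The adversary maintains a node of the tree, a set $S$ of *tied* pairs, and a box $U\subseteq U_0$ in the coordinates $(y,t)$. Every input in $U$ reaches the current node, so all values computed so far are analytic on $U$. The $t_s$-side of $U$ contains $0$ exactly when $s\in S$. Write
$$V=U\cap\{t_s=0\text{ for all }s\in S\}.$$
Initially all pairs are tied and $U=U_0$.

The adversary passes through computation nodes. At a branch node with value $w$, it applies the first case that fits.

1. If $w$ is constant on $U$, it moves to the appropriate child.
2. If $w$ is not an integer at some point of $V$, it shrinks $U$ around that point until $w$ avoids the integers. It then moves to the appropriate child.
3. Otherwise $w$ equals one integer $c$ on all of $V$. We say that the adversary is *blocked* by $F=w-c$, which vanishes identically on $V$ but not on $U$.

When blocked, the adversary stays at the node and *releases* a nonempty set $J\subseteq S$. The choice of $J$ is specified in Sections 3.2 and 3.3. The pairs $s\in J$ leave $S$ one at a time. If $s$ is the last tied pair in its row, the $t_s$-side of $U$ is replaced by its positive part. Otherwise it is replaced by its negative part.

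**Lemma 3.1.** *Against a correct deterministic algorithm, the adversary reaches a leaf and releases every pair, however the sets $J$ are chosen. Some rational input follows the resulting path.*

*Proof.* There are at most $m$ releases. At every move to a child, we may also shrink $U$ around a point of $V$ so that its closure lies in the previous box. An infinite play would then yield an input on which the algorithm does not halt. So a leaf is reached.

Suppose that $S\ne\emptyset$ at this leaf. Making all tied coordinates positive gives every row a positive entry. Making them all negative gives an entirely negative row. Both kinds of input occur in $U$, and by $(\ast)$ the output is wrong for one of them.

Finally, the last box is an open set of vectors $(y,u)$, so it contains a rational one. ∎

### 3.2 Cubic Lower Bound when $d=n$ and $p$ is Irrational

**Theorem 3.2.** *Let $p>1$ be irrational and $n,d\ge4$. Every deterministic algorithm for discrete 1-center on the elementary RAM makes at least $m(d'-5)$ transcendental operations on some rational input. For $d\ge20$, this is $\Omega(nd\min\{n,d\})$.*

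We assign an *exponent* $\lambda$ to each transcendental node, and record how it relates to the node's argument and result.

| Node | Exponent $\lambda$ | Relation |
|---|---|---|
| $w=\exp a$ | $a$ | $w=e^\lambda$ |
| $w=\log a$ | $w$ | $e^\lambda=a$ |
| $w=\sin a$ | $\sqrt{-1}\,a$ | $w=(e^\lambda-e^{-\lambda})/(2\sqrt{-1})$ |
| $w=\arctan a$ | $2\sqrt{-1}\,w$ | $e^\lambda=(1+\sqrt{-1}\,a)/(1-\sqrt{-1}\,a)$ |

Take $U,S,V$ as above, and any sequence of computation nodes that is defined on all of $U$ and begins by computing the $h_s$. Let $\Lambda\subseteq\mathcal A(V)$ be the $\mathbb Q$-span of its exponents, restricted to $V$.

Let $\mathcal R$ be the smallest ring of functions on $U$ that contains $\mathbb C$, the input variables, the computed values and the functions $e^\lambda$, and that is closed under inverting nowhere-vanishing elements. By the chain rule and induction along the sequence, $\mathcal R$ is closed under partial derivatives in the input variables $x=(y,u)$.

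For a set $J$ of pairs, let $M_J\subseteq\mathcal A(V)$ be the $\mathbb Q$-span of
$$\log\ell_{sk}\quad\text{and}\quad p\log\ell_{sk}\qquad(s\in J,\ k\in[d']).$$
Taken over all pairs $s$, these generators are linearly independent. Indeed, the entries of $y$ are free coordinates on $V$, and the gradients of the $\log\ell_{sk}$ have poles on distinct hyperplanes. So the logarithms are independent over $\mathbb R$ modulo constants, and the claim follows because $p$ is irrational.

**Lemma 3.3.** *Let $G\in\mathcal R$ vanish on $V$. For $s\in S$, let $c_s$ be the restriction of $\partial G/\partial t_s$ to $V$, where the derivative is taken in the coordinates $(y,t)$. Put $J=\{s\in S:c_s\not\equiv0\}$. Then*
$$\dim(\Lambda\cap M_J)\ge|J|(d'-1).$$

*Proof.* In formulas involving $\delta$, all functions are restricted to $V$. Gradients are taken in $x$ before restricting.

*Step 1: the chain rule holds modulo the exponents.* Let $W\subseteq\Omega$ be the $\mathcal M$-span of $\omega(\Lambda)$. Call an analytic function $H$ on $U$ *tame* if
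$$\delta H\equiv\nabla H\cdot\delta x\pmod W.$$
Constants and input variables are tame. Sums, products and inverses preserve tameness. So does taking a simple root of a polynomial with tame coefficients, by implicit differentiation. For an exponent $\lambda$ we have $\omega(\lambda)\in W$, so $\lambda$ is tame exactly when $e^\lambda$ is. Using the table and induction, every element of $\mathcal R$ is tame.

*Step 2: a relation among forms.* Put
$$\sigma_{sk}=\omega(p\log\ell_{sk})-p\,\omega(\log\ell_{sk})=\frac{\delta(\ell_{sk}^p)}{\ell_{sk}^p}-p\,\frac{\delta\ell_{sk}}{\ell_{sk}}.\tag{1}$$
For $s\in S$, the function $t_s$ vanishes on $V$ and $h_s$ is tame. Hence
$$0=\delta t_s\equiv\nabla t_s\cdot\delta x+\sum_k\ell_{sk}^p\sigma_{sk}\pmod W.$$
Since $G$ vanishes on $V$, we have $\delta G=0$ and $\nabla G=\sum_{s\in J}c_s\nabla t_s$ on $V$. Tameness of $G$ now gives
$$\sum_{s\in J}\sum_kc_s\ell_{sk}^p\sigma_{sk}\in W.$$
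By Lemma 2.3, the tensor
$$\xi=\sum_{s\in J}\sum_k\Big(c_s\ell_{sk}^p\otimes(p\log\ell_{sk})-p\,c_s\ell_{sk}^p\otimes\log\ell_{sk}\Big)$$
lies in $\mathcal M\otimes\Lambda$. It also lies in $\mathcal M\otimes M_J$, and therefore in $\mathcal M\otimes(\Lambda\cap M_J)$.

Let $\kappa=\dim(\Lambda\cap M_J)$. Write $\xi=\sum_{\nu=1}^\kappa\zeta_\nu\otimes\mu_\nu$, where the $\mu_\nu$ form a basis of $\Lambda\cap M_J$. Comparing coefficients of $p\log\ell_{sk}$ shows that $c_s\ell_{sk}^p$ is a rational linear combination of the $\zeta_\nu$. Consequently
$$\ell_{sk}^p/\ell_{s1}^p\in\mathbb C(\zeta_1,\dots,\zeta_\kappa)\qquad(s\in J,\ 2\le k\le d').\tag{2}$$

*Step 3: the powers $\ell_{sk}^p$ are algebraically independent.* Suppose that $\sum z_{sk}\,\delta(\ell_{sk}^p)/\ell_{sk}^p=0$ with $z_{sk}\in\mathcal M$. By (1), the form $\sum z_{sk}\sigma_{sk}$ is a combination of the $\delta y_\nu$. The functionals induced by $\partial/\partial y_\nu$ kill every $\sigma_{sk}$, so this combination is zero. The $\sigma_{sk}$ are independent by Lemma 2.3, and hence all $z_{sk}$ vanish.

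The $|J|(d'-1)$ ratios in (2) are thus algebraically independent over $\mathbb C$, which gives $\kappa\ge|J|(d'-1)$. ∎

*Proof of Theorem 3.2.* Suppose that the adversary is blocked by $F$. Since $F$ is analytic and nonzero, some iterated partial derivative of $F$ in $x$ does not vanish identically on $V$. Take one of least order and omit its last differentiation. This gives $G\in\mathcal R$ that vanishes on $V$ while $\nabla G$ does not. The adversary releases the nonempty set $J$ that Lemma 3.3 associates with $G$.

Let $\Phi$ be the dimension of the image of $\Lambda$ in $\mathcal A(V)/M_S$. New computation nodes cannot decrease $\Phi$. Shrinking $U$ leaves it unchanged, by the identity theorem for analytic functions.

We claim that releasing $J$ increases $\Phi$ by at least $|J|(d'-1)$. The new $V$ is an open subset of
$$V^+=U\cap\{t_s=0\text{ for all }s\in S\setminus J\},$$
where $U$ and $S$ are taken before the release. So the new value of $\Phi$ is the dimension spanned by the exponents in $\mathcal A(V^+)/M_{S\setminus J}$. Since $V^+$ contains the old $V$, this is at least the dimension of the image of $\Lambda$ in $\mathcal A(V)/M_{S\setminus J}$.

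The space $\Lambda\cap M_J$ injects into this last quotient and maps to zero in $\mathcal A(V)/M_S$. The new value is therefore at least $\Phi+\dim(\Lambda\cap M_J)$, and Lemma 3.3 proves the claim.

By Lemma 3.1, all $m$ pairs are released, so finally $\Phi\ge m(d'-1)$. The path has at least $\Phi$ transcendental nodes, and we added only $4m$ of them. ∎

### 3.3 Cubic Lower Bound when $d=n$ and $p$ is a Rational Non-integer

For rational $p$, a tie satisfies a polynomial equation in the input, so arithmetic must be charged as well. We replace transcendence degree by the degree of a field extension.

**Theorem 3.4.** *Let $p=a/q>1$ in lowest terms, with $q\ge2$. For $n\ge4$ and sufficiently large $d$, every deterministic algorithm for discrete 1-center on the algebraic RAM takes time $\Omega(nd\min\{n,d\})$ on some rational input.*

*Proof.* When blocked by $F$, the adversary releases an inclusion-minimal $J\subseteq S$ such that $F$ does not vanish identically on $V^+=U\cap\{t_s=0\text{ for all }s\in S\setminus J\}$. The set $S$ has this property and the empty set does not.

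Suppose that there are $R$ releases. Write $F_l,J_l,U_l,V_l,V_l^+$ for the objects at the $l$-th release, just before the box is cut. Then $V_l\subseteq V_l^+$, and $V_{l+1}$ is open in $V_l^+$. By Lemma 3.1, we can number the pairs $1,\dots,m$ in order of release. Let $T$ be the length of the path, and let $K=\mathbb R(y)$.

*Step 1: expanding the computation in series.* Let $\mathcal H_0$ be an algebraic closure of $K$. Obtain $\mathcal H_l$ from $\mathcal H_{l-1}$ by taking Puiseux series successively in the variables $t_s$, for $s\in J_l$ in order. All these fields are algebraically closed.

Put $\mathcal H=\mathcal H_R$. For nonzero $z\in\mathcal H$, let $v(z)\in\mathbb Q^m$ be its leading exponent. It is found by minimizing the exponent of $t_m$, then that of $t_{m-1}$, and so on. The map $v$ is a valuation.

For a box $B$, let $\mathcal N(B)$ be the ring of real-analytic functions that are algebraic over the rational functions in its coordinates. This class is preserved by differentiation and by setting coordinates to zero. Since $p$ is rational, $u$ and all computed values are of this kind in the coordinates $(y,t)$.

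We construct embeddings $\psi_l:\mathcal N(V_l)\to\mathcal H_{l-1}$ and $\phi_l:\mathcal N(U_l)\to\mathcal H$ over $\mathbb R[y]$. Choose any such $\psi_1$.

Given $\psi_l$, define $\phi_l$ by taking the Taylor series along $V_l$ in the tied variables and applying $\psi_l$ to its coefficients. This map is injective. Viewing functions on $V_l^+$ as independent of the other variables, it sends $\mathcal N(V_l^+)$ into $\mathcal H_l$. The ring $\mathcal N(V_{l+1})$ is algebraic over $\mathcal N(V_l^+)$, so this embedding extends to it. Call the extension $\psi_{l+1}$.

Expanding first in the variables that remain tied shows that $\phi_{l+1}$ extends $\phi_l$. We identify all values computed before the last release with their images under $\phi_R$. In particular,
$$h_s=r-\theta_s+t_s,\qquad\theta_s\in\mathcal H_0.\tag{3}$$

The leading term of $F_l$ comes from its nonzero restriction to $V_l^+$. By minimality of $J_l$, that restriction is divisible by $t_s$ for every $s\in J_l$. Hence $v(F_l)_s>0$ for $s\in J_l$. The sets $J_l$ cover $[m]$, so there are integers $n_l$ for which $\gamma=\sum_ln_lv(F_l)$ has no zero coordinate.

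Let $\partial_s$ be termwise differentiation in $t_s$ on $\mathcal H$, and put
$$G_s=\sum_ln_l\,\partial_sF_l/F_l .$$
The operator $t_s\partial_s$ multiplies each monomial by its $s$-th exponent. Thus $t_sG_s$ equals $\gamma_s$ plus terms of positive valuation, and $v(G_s)=-v(t_s)$. Distinct monomials in $G=(G_1,\dots,G_m)$ therefore have distinct valuations. In particular, the $G_s$ are algebraically independent over $K$.

*Step 2: $[K(G,h):K(G)]\ge q^{md'}$.* The field $K(\theta)$ is algebraic over $K$, so it is closed under each $\partial/\partial\alpha_{ik}$. It therefore contains all $md'$ functions $\ell_{sk}^{p-1}$. Their $q$-th powers are $\ell_{sk}^{a-q}$. The $\ell_{sk}$ are pairwise non-proportional linear forms and $\gcd(a-q,q)=1$. So these powers generate a group of order $q^{md'}$ modulo $q$-th powers in $\mathbb C(y)$. Kummer theory gives $[K(\theta):K]\ge q^{md'}$.

Choose polynomials $Q_\nu$ over $K$ such that the $Q_\nu(\theta)$ form a basis of $K(\theta)$ over $K$. By (3), the elements $Q_\nu(\theta-t)$ lie in $K(h)$. Each nontrivial $K$-linear combination of them has a nonzero constant term, and so has valuation $0$.

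Suppose that these elements were linearly dependent over $K(G)$. Clearing denominators and grouping by monomials in $G$ would give a vanishing sum of nonzero terms with distinct valuations. This is impossible, which proves the bound.

*Step 3: $[K(G,h):K(G)]\le(\Delta+1)^{2T+O(m)}$.* Let $w=(w_1,\dots,w_N)$ list the $m$ entries of $u$, then the values computed before the last release, and then the $F_l$. Thus $N\le T+O(m)$. For each $k>m$, the operation that produces $w_k$ gives a polynomial $P_k\in K[X_1,\dots,X_k]$ of degree at most $\Delta$ with
$$P_k(w)=0,\qquad(\partial P_k/\partial X_k)(w)\ne0.$$
The vectors $\nabla P_k(w)\in\mathcal H^N$ are independent by triangularity. They are orthogonal to every $\partial_sw$, because $\partial_s$ kills $K$.

Write $\mathbf e[z]$ for the unit vector at the position of a value $z$ in the list. By (3), the product $\mathbf e[h_{s'}]\cdot\partial_sw$ is $1$ if $s=s'$ and $0$ otherwise. So the $\mathbf e[h_s]$ and the $\nabla P_k(w)$ together form a basis of $\mathcal H^N$. Expanding in this basis gives, for some $\mu_k\in\mathcal H$,
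$$\sum_l\frac{n_l}{F_l}\,\mathbf e[F_l]=\sum_sG_s\,\mathbf e[h_s]+\sum_{k>m}\mu_k\nabla P_k(w).\tag{4}$$
The coefficient of $\mathbf e[h_s]$ is identified as $G_s$ by pairing both sides with $\partial_sw$.

Clear the denominator in each coordinate of (4). Together with the equations $P_k=0$, we obtain $2N-m$ equations of degree at most $\Delta+1$ in the $2N$ unknowns $(G,w,\mu)$. Their Jacobian has full row rank: the $P_k$ involve only $w$ and have independent gradients, while (4) has an invertible Jacobian in $(G,\mu)$. Lemma 2.4 gives $[K(G,w,\mu):K(G)]\le(\Delta+1)^{2N}$, and $w$ includes $h$.

Steps 2 and 3 together yield
$$T\ge\frac{md'\log q}{2\log(\Delta+1)}-O(m).$$
For sufficiently large $d$, this is $\Omega(nd\min\{n,d\})$. ∎

**Remark 3.5** (Integer $p$). For integer $p$ and $d=n$, the bucketing method of Matoušek [Mat91] gives a deterministic subcubic algorithm. Sort each coordinate and cut it into $b$ groups of nearly equal size. Handling pairs in the same group directly costs $O(n^3/b)$ in total. For pairs in different groups, the sign of the difference is determined by the groups. By the binomial theorem, their contributions form a matrix product of inner dimension $O(nb)$, which costs $O(bn^{2.81})$. Taking $b=\lceil n^{0.1}\rceil$ gives time $O(n^{2.91})$.

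## 4 An $O(nd\log n)$ Time Las Vegas Algorithm for 1-Center

The adversary hides how much precision the input requires. A random sample reveals a precision that suffices for all but about $n$ of the untied pairs.

**Theorem 4.1.** *For every fixed real $p\ge1$, there is a single Las Vegas $p$-RAM program that finds a discrete 1-center of any $n$ points in $\ell_p^d$ in expected time $O(nd\log n)$.*

Let the points be $x_1,\dots,x_n$, and write $D_{ij}=D(x_i,x_j)$. Evaluating one $D_{ij}$ exactly costs $O(d)$.

**Lemma 4.2.** *Given a real $\rho$, the set $\{i:\mathrm{ecc}(x_i)<\rho\}$ can be computed with zero error in expected time $O(nd)$.*

*Proof.* The procedure has three steps.

*Sampling.* Draw $n$ independent uniform pairs from $[n]^2$ and compute their *gaps* $|D_{ij}-\rho|$. Let $\gamma$ be the minimum of $1$ and the nonzero sampled gaps. Put $Q=\lfloor2/\gamma\rfloor+1$, so that $2/Q<\gamma$.

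*Rounding.* Compute an integer $H$ that exceeds $p$, $|\rho|$ and the absolute values of all coordinates. Let $L=CQdH^{\lceil p\rceil+1}$, where $C$ is a large integer depending only on $p$. For $z$ ranging over the coordinates, $\rho$ and $p$, compute the integer $\lfloor Lz\rfloor+LH\in[0,2LH]$. By Horner's rule, pack these $nd+2$ integers as the digits of one integer $Z$ in base $2LH+1$. This takes $O(nd)$ steps.

The function $(z,p')\mapsto|z|^{p'}$ is $O(H^{\lceil p\rceil+1})$-Lipschitz on $[-2H,2H]\times[1,\lceil p\rceil]$. For large $C$, the rounding therefore changes each $D_{ij}-\rho$ by at most $1/(2Q)$. So from $(Z,n,d,H,L,Q,i,j)$, a Turing machine can compute a rational $E_{ij}$ with
$$|E_{ij}-(D_{ij}-\rho)|\le1/Q.$$

Call $(i,j)$ *suspect* if $E_{ij}\ge-1/Q$. Consider the function of these eight integers that returns the least $j'>j$ for which $(i,j')$ is suspect. It returns $0$ if there is none or if the arguments are malformed. This function is computable in exponential time, so by Theorem 2.5 it costs $O(1)$ steps.

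*Scanning.* For each $i$, use this function to run through the suspect pairs $(i,j)$, evaluating each $D_{ij}$ exactly. Reject $i$ as soon as some $D_{ij}\ge\rho$. Accept $i$ if the suspect pairs run out.

Every pair with $D_{ij}\ge\rho$ is suspect, so the output is correct. At most $n$ evaluations cause a rejection. Every other evaluation is at a pair with $0<\rho-D_{ij}\le2/Q<\gamma$.

Order the pairs with nonzero gap by increasing gap. The $k$-th has gap below $\gamma$ only if none of the first $k$ was sampled. This has probability $(1-k/n^2)^n\le e^{-k/n}$. The expected number of such pairs is at most $\sum_{k\ge1}e^{-k/n}\le n$, so the expected time is $O(nd)$. ∎

*Proof of Theorem 4.1.* Start with all points as candidates. Pick a uniform candidate $x$, compute $\rho=\mathrm{ecc}(x)$ in time $O(nd)$, and apply Lemma 4.2. If the resulting set is empty, output $x$. Otherwise make it the new candidate set and repeat.

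The output is always a center. In each round, the candidate set at least halves with probability at least $1/2$. There are therefore $O(\log n)$ rounds in expectation. Conditioned on the past, each has expected cost $O(nd)$. ∎

## 5 Hardness of Listing All Centers for Las Vegas Algorithms

The strict inequality in Lemma 4.2 matters, because it lets an exact tie reject a candidate. When all centers must be listed, the algorithm has to verify the ties.

**Theorem 5.1.** *Let $p>1$ be irrational and $n,d\ge4$, and take $m,d'$ as in Section 3.1. For every Las Vegas algorithm on the elementary RAM that lists all centers, there is a real input on which every halting run makes at least $m(d'-5)$ transcendental operations.*

*Proof.* Use the instances of Section 3.1, with the computation of the $h_s$ prepended. On $V_0=U_0\cap\{t=0\}$, all of $a_0,\dots,a_f$ are centers.

Fix a path to a leaf, and let $E\subseteq V_0$ be the set of inputs that can follow it. We show that if $E$ is not a null subset of $V_0$, then the path has at least $m(d'-1)$ transcendental nodes. This suffices, since there are countably many leaves and we added only $4m$ such nodes.

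Choose $z_0\in E$ such that no neighborhood of $z_0$ meets $E$ in a null set. The computation nodes of the path are defined and analytic on a box $U\subseteq U_0$ around $z_0$. Shrink $U$ so that every branch value that is not an integer at $z_0$ avoids the integers on $U$. Let $S$ contain all pairs, so that $V=U\cap V_0$. Define $\mathcal R$ as in Section 3.2, and let $I$ be the set of its real-valued elements that vanish on $V$.

Each remaining branch node imposes an equation $w-c=0$. It holds on the non-null set $E\cap U$, and hence on all of $V$ by analyticity. So an input in $U$ can follow the path whenever certain finitely many functions of $I$ vanish at it.

Consider the Jacobian minors of functions from $I$ with respect to the input variables $x=(y,u)$. Let $\kappa\ge0$ be the largest size of a minor that does not vanish identically on $V$. Fix such a minor, with functions $G_1,\dots,G_\kappa$ and variables $x_C$, and a point $z\in V$ where it is nonzero. Near $z$, the set $X=\{G_1=\dots=G_\kappa=0\}$ is an analytic manifold of codimension $\kappa$.

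For each $\nu\notin C$, define a vector field by
$$Y_\nu F=\det\frac{\partial(G_1,\dots,G_\kappa,F)}{\partial(x_C,x_\nu)}.$$
These fields are tangent to $X$ and span its tangent spaces near $z$. By maximality of $\kappa$, they map $I$ into $I$. Thus for every $F\in I$, all derivatives of $F|_X$ vanish at $z$, and $F$ vanishes on $X$ near $z$. Every point of $X$ close enough to $z$ can therefore follow the path.

Suppose that $\kappa<m$. Then $\dim X>\dim V$, so some $t_{ij}$ has a nonzero derivative along $X$ at $z$. Hence $X$ has points arbitrarily close to $z$ with $t_{ij}>0$. At these points $\mathrm{ecc}(a_i)>r=\mathrm{ecc}(a_0)$, whereas $a_i$ is a center at $z$. The leaf cannot be correct for both inputs.

So $\kappa\ge m$. On $V$, the derivatives of the $G_\nu$ in the $y$-directions of the coordinates $(y,t)$ vanish. The matrix $(\partial G_\nu/\partial t_s)(z)$ therefore has rank $\kappa=m$. Some real linear combination $G$ of the $G_\nu$ then satisfies $(\partial G/\partial t_s)(z)\ne0$ for every $s$. Lemma 3.3 gives $\dim\Lambda\ge m(d'-1)$, as required. ∎
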